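# On the Doubly Exponential Cost of Determinizing Probabilistic Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution induced by an $n$-state probabilistic finite automaton (*PFA*) can sometimes also be induced by a deterministic one (*PDFA*). We show that, over a binary alphabet, the smallest such PDFA has $2^{2^{n^{1\pm o(1)}}}$ states in the worst case. In the first part of the paper we prove a quantitative Myhill-Nerode theorem for arbitrary real probabilities: if $|\Sigma|\ge2$ and an equivalent PDFA exists, then $|\Sigma|^{(12n^5)^n}$ states suffice. In the second part we construct binary PFA, with all probabilities in $\{0,\frac12,1\}$, for which an equivalent PDFA exists but needs at least $2^{2^{n/(\log n)^{1+o(1)}}}$ states. This lower bound persists if we allow subexponentially many paths per string and a subexponential multiplicative error in each probability.

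## 1 Introduction

Probabilistic finite automata are standard models of sequential data in speech, language and biology (Vidal et al., 2005). Deterministic models are especially convenient, because their state can be read off from the output. It is therefore useful to know what it costs to replace a PFA by a PDFA.

Guttman, Vishwanathan and Williamson studied the two families through their suffix distributions. An $N$-state PDFA exists exactly when there are at most $N$ suffix distributions, whereas the suffix distributions of an $n$-state PFA lie in the convex hull of $n$ distributions. Their main question for further research was how the two families are related. We consider the quantitative problem that their two descriptions suggest: *if an $n$-state PFA has finitely many suffix distributions, how many can it have?*

Most earlier work concerns the existence of a deterministic equivalent. For weighted automata over $\mathbb Q$, this is decidable (Bell and Smertnig, 2023), in doubly exponential time (Benalioua et al., 2024), and even in polynomial space (arXiv:2612.22120).

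The closest size bounds concern finite monoids of $n\times n$ matrices. Every element is a product of $2^{O(n^2\log n)}$ generators in the rational case (Bumpus et al., 2020), and of $O(n!)$ generators in the nonnegative integer case (Weber and Seidl, 1991). Kiselman's semigroup shows that such a monoid can have doubly exponential size, using $n$ generators with very large entries (Kudryavtseva and Mazorchuk, 2009; D'Andrea and Stella, 2023). We know of no earlier doubly exponential lower bound for determinizing a PFA, or a weighted automaton over $\mathbb Q$, that has a short description.

In Section 3 we show that if an equivalent PDFA exists, then every suffix distribution is reached by a prefix of length $2^{O(n\log n)}$. The bounds for finite monoids do not apply directly. Here the entries are real, and finiteness holds only after normalizing and identifying equivalent mixtures of states.

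In Section 4 we construct a binary PFA that uses only fair coins and whose smallest equivalent PDFA has doubly exponential size. The two bounds agree up to a factor $(\log n)^{2+o(1)}$ in the second exponent. The lower bound concerns exact representation and multiplicative error. It does not extend to a fixed $L_1$ error, as we explain in Section 5.

## 2 Preliminaries and Notation

Logarithms are to base 2, and linear maps act on the right. For vectors or maps, $A\sim B$ means that $A=cB$ for some $c>0$.

**Definition 1.** A PFA $\mathcal A$ consists of a finite state set $Q$, a finite alphabet $\Sigma$, and nonnegative initial, transition and final probabilities $I(q)$, $P(q,\sigma,q')$ and $F(q)$, with
$$\sum_q I(q)=1,\qquad F(q)+\sum_{\sigma,q'}P(q,\sigma,q')=1\quad(q\in Q).$$

The probability of a path is the product of its initial, transition and final probabilities. The path is *valid* if this product is positive. The probability $\Pr_{\mathcal A}(w)$ is the sum over the paths labelled $w$. We say that $\mathcal A$ *induces* a distribution $D$ on $\Sigma^*$ if $\Pr_{\mathcal A}=D$.

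### 2.1 Suffix Distributions

For $f:\Sigma^*\to\mathbb R$ and a string $s$, write $f\cdot s$ for the function $x\mapsto f(sx)$. Call $s$ a *prefix* of $D$ if $D(s\Sigma^*)>0$. Its *suffix distribution* is
$$D_{[s]}=\frac{D\cdot s}{D(s\Sigma^*)}.$$

Let $D_q(x)$ be the probability of generating $x$ from state $q$. Let $\alpha_q(s)$ be the probability of emitting $s$ and arriving in $q$. Then $D\cdot s=\sum_q\alpha_q(s)D_q$, so $D_{[s]}$ depends only on the ray spanned by the *forward vector* $\alpha(s)$.

### 2.2 Determinism and Ambiguity

A PDFA is a PFA with one initial state and at most one transition for each state and letter. We use the Myhill-Nerode theorem for these models (Carrasco and Oncina, 1999; Guttman et al., Theorem 1): *$D$ is induced by a PDFA with at most $N$ states if and only if it has at most $N$ suffix distributions.*

**Definition 2.** A PFA $\mathcal B$ is *subexponentially ambiguous* if strings of length $\ell$ have at most $2^{o(\ell)}$ valid paths. It *tracks* $D$ if there is a function $g(\ell)=o(\ell)$ such that
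$$2^{-g(|w|)}D(w)\le \Pr\nolimits_{\mathcal B}(w)\le 2^{g(|w|)}D(w)\qquad\text{for all }w.$$

Every PDFA inducing $D$ has both properties.

### 2.3 Polyhedral Cones

By a *cone* we mean a finitely generated convex cone that contains no line. The smallest face of a cone $K$ containing a point $x\in K$ is
$$\Phi_K(x)=\{y\in K:\ cx-y\in K\text{ for some }c>0\}.\tag{1}$$
We call it the face of $x$, and omit $K$ when it is clear. By (1), a linear map $A$ with $KA\subseteq K$ satisfies
$$\Phi(y)\subseteq\Phi(x)\ \Longrightarrow\ \Phi(yA)\subseteq\Phi(xA).\tag{2}$$
In particular, the face of $xA$ is determined by $A$ and the face of $x$.

We use the following standard facts about a face $Z$. It is generated by the generators of $K$ that it contains, and it equals $K\cap\operatorname{span}Z$. Its relative interior consists of the points with face $Z$. The image of $K$ modulo $\operatorname{span}Z$ is again a cone, and the relative interior of $K$ maps onto the relative interior of that image.

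## 3 A Quantitative Myhill-Nerode Theorem

**Theorem 1.** *Let $D$ be induced by an $n$-state PFA with $|\Sigma|\ge2$, and put $L=(12n^5)^n$. The following statements are equivalent:*

1. *$D$ is induced by a PDFA.*
2. *For all strings $s,u$, the prefixes of the form $su^j$ have finitely many suffix distributions.*
3. *Every suffix distribution of $D$ belongs to a prefix of length less than $L$.*
4. *$D$ is induced by a PDFA with at most $|\Sigma|^L$ states.*

The implications $3\Rightarrow4\Rightarrow1\Rightarrow2$ follow from Section 2.2. For $2\Rightarrow3$ we show that every long prefix has a factor that can be deleted. We first set up the argument geometrically.

Let $C$ be a cone spanning a space $E$ of dimension $d\ge1$. Let $T$ be a monoid of linear maps of $E$ with the following property:

> $(*)$ Every $A\in T$ maps $C$ into itself, maps the interior of $C$ into itself, and satisfies $A^{2p}\sim A^p$ for some $p\ge1$.

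**Definition 3.** A *flag* $\mathcal Z$ of height $h$ is a chain of faces $\{0\}=Z_0\subsetneq\dots\subsetneq Z_h=C$. A point $x\in C$ is *intermediate* if $Z_{j-1}\subsetneq\Phi(x)\subsetneq Z_j$ for some $j$. A map $A\in T$ *respects* $\mathcal Z$ if, for every $j$, it sends points with face $Z_j$ to points with face $Z_j$. It is *contracting* if, in addition, it sends every intermediate point to a point whose face belongs to $\mathcal Z$.

Every flag has $h\le d$. By (2), a respecting map sends an intermediate point either to an intermediate point or to a point whose face is in $\mathcal Z$. If $A$ is contracting and $B$ is respecting, then $AB$ is contracting.

The following lemma is proved in Appendix A.

**Lemma 1.** *Fix a flag. If $A$ is a product of $d^3$ contracting maps, then $AYA\sim A$ for every respecting map $Y$.*

Let $\omega(\mathcal Z)\ge1$ be the number of maximal flags containing $\mathcal Z$, and let $\omega$ be the total number of maximal flags.

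**Lemma 2.** *If $A_1,\dots,A_N\in T$ and $N+1\ge(6d^4)^d\omega$, then there are $0\le i<k\le N$ with*
$$A_1\cdots A_N\sim A_1\cdots A_i\,A_{k+1}\cdots A_N .$$

*Proof.* Write $A_{i,k}=A_{i+1}\cdots A_k$. Consider pairs consisting of a flag $\mathcal Z$, of height $h$, and a set $X\subseteq\{0,\dots,N\}$. We require that $A_{i,k}$ respects $\mathcal Z$ for all $i<k$ in $X$, and that
$$|X|\ge(6d^4)^{d-h+1}\,\omega(\mathcal Z).\tag{3}$$
The flag of height 1 together with all positions is such a pair. Choose a pair with $h$ as large as possible.

Since $|X|\ge 6d^4$, we can split $X$ into $3d^3$ consecutive groups, each with at least $\max\{2,|X|/(6d^3)\}$ positions. We claim that the map from the first position of a group to its last is contracting.

Suppose this fails for a group with first position $i$ and last position $k$. Then there is an intermediate $x$ for which $xA_{i,k}$ is intermediate. The point $xA_{i,t}$ is then intermediate for every $t$ in the group, because a face of $\mathcal Z$, once reached, is kept.

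For each face $Z$ that occurs, let $X_Z$ be the set of positions $t$ in the group with $\Phi(xA_{i,t})=Z$. By (2), the maps between positions of $X_Z$ respect the flag $\mathcal Z\cup\{Z\}$. A maximal flag has at most $d$ faces outside $\mathcal Z$, so
$$\sum_Z\omega(\mathcal Z\cup\{Z\})\le d\,\omega(\mathcal Z).$$
Hence some $Z$ satisfies
$$\frac{|X_Z|}{\omega(\mathcal Z\cup\{Z\})}\ \ge\ \frac{|X|}{6d^4\,\omega(\mathcal Z)}\ \ge\ (6d^4)^{d-h}.$$
This is (3) at height $h+1$, a contradiction. The claim follows.

The first positions of the groups, together with the last position of the last group, thus delimit $3d^3$ consecutive contracting maps. Multiply them in three batches of $d^3$ to obtain $A,B,B'$. Two applications of Lemma 1 give
$$ABB'\sim AB(B'AB')=(ABB'A)B'\sim AB'.$$
The nonempty interval forming $B$ can therefore be deleted. ■

*Proof.* (**Theorem 1**, $2\Rightarrow3$) Let $K$ be the cone generated by the $n$ functions $D_q$. It contains no line, since its members are nonnegative functions. It has at most $2^n$ faces. It is preserved by every map $f\mapsto f\cdot u$, because $D_q\cdot\sigma=\sum_{q'}P(q,\sigma,q')D_{q'}$.

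Let $s$ be a prefix with $|s|\ge L$. By the pigeonhole principle, $s$ has initial segments $s_0,\dots,s_N$ of increasing length such that all $D\cdot s_i$ have the same nonzero face $G$, and
$$N+1\ge L/2^n\ge(6n^4)^n\,n!.$$
Define
$$E=\operatorname{span}\{D\cdot t:\ \Phi_K(D\cdot t)=G\},\qquad C=E\cap K=E\cap G .$$
The cone $C$ spans $E$, and $1\le d=\dim E\le n$.

By (1), for $x,y\in C$ we have $\Phi_C(y)\subseteq\Phi_C(x)$ if and only if $\Phi_K(y)\subseteq\Phi_K(x)$. So the faces of $C$ embed, as a partially ordered set, into the faces of $K$, and hence into the subsets of $Q$. Each maximal flag of $C$ extends to a maximal chain of subsets. Two different maximal flags cannot extend to the same chain, since their union would then be a flag. Thus $\omega\le n!$.

Call a string $u$ a *loop* if it sends points with face $G$ to points with face $G$. Loops preserve $E$ and $C$. They also preserve the interior of $C$, which consists of the points of $C$ whose face in $K$ is $G$. Let $T$ be the monoid of maps that loops induce on $E$.

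To finish checking $(*)$, fix a loop $u$ and a basis $x_1,\dots,x_d$ of $E$ chosen from its defining spanning set. By statement 2, the ray of $x_i\cdot u^j$ is eventually periodic in $j$. So there are a common $p\ge1$ and numbers $\lambda_i>0$ with
$$x_i\cdot u^{2p}=\lambda_i\,(x_i\cdot u^p).$$
The nonzero functions $x_i\cdot u^p$ all have face $G$. Hence for any $i,k$ there is $c>0$ with $x_k\cdot u^p\le c\,(x_i\cdot u^p)$ pointwise. Applying $u^{pj}$ and letting $j\to\infty$ gives $\lambda_k\le\lambda_i$. All $\lambda_i$ are therefore equal, and $(*)$ holds.

Finally, write $s_i=s_{i-1}u_i$. Each $u_i$ is a nonempty loop, by (2). Lemma 2 lets us delete some of the $u_i$ from $s$ and obtain a shorter string $s'$ with $D\cdot s'\sim D\cdot s$. Thus a shortest prefix with a given suffix distribution has length less than $L$. ■

## 4 Lower Bounds on the Size of Deterministic Models

For fixed $n$, the bound of Theorem 1 is a polynomial in $|\Sigma|$. A binary counter shows that the degree must be exponential in $n$. Weber and Seidl (1991) gave a similar exponential lower bound on the length of products in finite matrix monoids.

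**Theorem 2.** *For all $m,k\ge1$ there is a PFA with $m+2$ states and $mk+1$ letters whose number of suffix distributions is finite and at least $\binom{k}{2^m-1}$.*

*Proof.* The states are $r_1,\dots,r_m,y,z$, and the initial distribution is uniform on the states other than $y$. The letters are $\#$ and the pairs $(i,t)$ with $1\le i\le m$ and $1\le t\le k$.

On $(i,t)$, the state $r_i$ moves to each $r_j$, $j<i$, with weight 1, and to $y$ with weight $2^t$. Every other state loops with weight 1. On $\#$, the only transition is a loop of weight 1 at $z$. Multiply all weights by a small $\kappa>0$ and assign the remaining probability to stopping.

Up to scale, the forward vector is a nonnegative integer vector $(x_1,\dots,x_m,x_y,1)$. The quantity $\sum_i2^{i-1}x_i$ starts at $2^m-1$. The letter $(i,t)$ lowers it by $x_i$ and raises $x_y$ by $2^tx_i$. So only finitely many such vectors occur.

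If we always choose the least $i$ with $x_i\ne0$, the counter runs down in binary for $2^m-1$ steps. At the end, $x_y$ can be any sum of $2^m-1$ distinct powers $2^t$. The conditional probability of $\#$ as the next letter is then $\kappa/(1+x_y)$, which distinguishes these sums. ■

This example needs a large alphabet and large weights to supply the summands. Our main result needs neither.

**Theorem 3.** *There is a constant $c>0$ such that, for every sufficiently large $n$, some PFA over $\{0,1\}$ with at most $n$ states and all probabilities in $\{0,\frac12,1\}$ induces a distribution $D^*$ with the following properties:*

1. *$D^*$ is induced by a PDFA.*
2. *Every subexponentially ambiguous PFA that tracks $D^*$, and in particular every PDFA inducing $D^*$, has at least*
$$2^{2^{\,cn/(\log n\,(\log\log n)^2)}}$$
*states.*

The idea is that normalization performs division. Multiplying all coordinates but one by $\beta$ has the same effect on the ray as dividing that one coordinate by $\beta$. A counter can therefore add exponentially many fractions with different denominators, and the sum can have exponentially many digits.

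### 4.1 Ratio Automata

**Definition 4.** A *ratio automaton* is a finite directed multigraph with edges labelled by letters, one initial state, and two distinguished states $\mathsf{num}$ and $\mathsf{den}$. At most two edges with any given label leave any state.

Let $v_q(s)$ be the number of paths labelled $s$ from the initial state to $q$. The automaton is *ray-finite* if the vectors $v(s)$, over all strings $s$, lie on finitely many rays. It *realizes* a number $\theta$ if $v_{\mathsf{den}}(s)>0$ and $v_{\mathsf{num}}(s)/v_{\mathsf{den}}(s)=\theta$ for some $s$.

A ray-finite automaton realizes finitely many numbers. Exchanging $\mathsf{num}$ and $\mathsf{den}$ replaces the positive ones by their reciprocals.

**Lemma 3.** *Let $\mathcal R$ be a ray-finite ratio automaton with $n$ states, and let $k\ge4$. There is a ray-finite ratio automaton, with four more letters and $O((n+\log\log k)\log k)$ states, that realizes every sum of at most $k$ numbers realized by $\mathcal R$, with repetitions allowed.*

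*Proof.* Let $f_1=f_2=1$ and $f_i=f_{i-1}+f_{i-2}$. Let $M$ be the least power of two with $f_M\ge k$, so $M=O(\log k)$.

The new automaton has *hub* states $r_1,\dots,r_M,y,z$, with $\mathsf{num}=y$ and $\mathsf{den}=z$. The four new letters are two address letters and two brackets. The initial state has just two outgoing edges, both labelled by the closing bracket, which lead to $r_M$ and $z$. Two kinds of *commands* lead from hubs to hubs.

*Fire $i$.* This command is the address of $i\in\{1,\dots,M\}$, written with $\log M$ address letters. Each hub has a private decoder with $O(\log M)$ states. The decoder counts the letters read and records whether they match the hub's own address so far. On the last letter, the decoder of $r_i$ has edges to $r_{i-1}$ and $r_{i-2}$, omitting those that do not exist. Every other decoder, including those of $y$ and $z$, returns to its own hub.

*Add $u$.* This command is $[u]$, where $u$ is any string over the alphabet of $\mathcal R$. On the opening bracket, each hub moves to the initial state of a private copy of $\mathcal R$. On the closing bracket, the state $\mathsf{num}$ in the copy belonging to $r_1$ moves to $y$. In every other copy, the state $\mathsf{den}$ returns to its hub.

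There are no other edges. The number of states is $O(M(n+\log M))$, and the bound on outgoing edges holds.

Let $x=(x_1,\dots,x_M,x_y,x_z)$ be the vector of path counts at the hubs between commands. Fire $i$ adds $x_i$ to $x_{i-1}$ and $x_{i-2}$, where these exist, and then sets $x_i$ to zero.

For Add $u$, let $\beta=v_{\mathsf{den}}(u)$ in $\mathcal R$. If $\beta>0$, then up to the common factor $\beta$ the command performs
$$x_y\leftarrow x_y+\theta x_1,\qquad x_1\leftarrow0,\tag{4}$$
where $\theta$ is the number realized by $u$. If $\beta=0$, then $x$ becomes a multiple of the unit vector at $y$, and remains one after all later commands.

*Ray-finiteness.* As long as the case $\beta=0$ has not occurred, scale $x$ so that $x_z=1$. The $x_i$ are then nonnegative integers. The quantity $\sum_if_ix_i$ starts at $f_M$. It is unchanged by Fire $i$ for $i\ge2$, and it drops by $x_1$ under Fire 1 and under (4).

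Hence the $x_i$ are bounded, and $x_y$ is a sum of at most $f_M$ numbers realized by $\mathcal R$. So finitely many rays occur between commands.

In the middle of a Fire command, the vector is the image of $x$ under one of finitely many linear maps. In the middle of an Add command, it is $x\otimes v(u')$ for a string $u'$ of $\mathcal R$, and both factors lie on finitely many rays. This covers every nonempty string that has a path.

*Realized numbers.* Suppose that, in the scaling above, $x_i=1$ and $x_j=0$ for all $j<i$. We claim that suitable commands add any prescribed sum of at most $f_i$ realized numbers to $x_y$, leave $x_1=\dots=x_i=0$, and do not change $x_{i+1},\dots,x_M$.

For $i=1$, use one Add command, or Fire 1 for the empty sum. For $i=2$, use Fire 2 and then the case $i=1$. For $i\ge3$, use Fire $i$, then the claim for $i-2$, and then the claim for $i-1$. The case $i=M$ proves the lemma. ■

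Say that a ratio automaton has *range $J$* if, for some $\gamma>0$, it realizes $\gamma j$ for every integer $j\in[J,2J]$. Lemma 3 lets us increase the range exponentially.

**Lemma 4.** *Let $J$ be a sufficiently large integer, and let $J'\le2^J$ be a positive integer. Given a ray-finite ratio automaton with $n$ states and range $J$, there is one with four more letters, $O((n+\log\log J)\log J)$ states, and range $J'$.*

*Proof.* Exchange $\mathsf{num}$ and $\mathsf{den}$, so that the numbers $1/(\gamma j)$, $J\le j\le2J$, are realized. Then apply Lemma 3 with $k=6J^2$.

Let $\Delta$ be the product of the primes in $(J,2J]$. By the prime number theorem, $\Delta=e^{(1+o(1))J}\ge2^J$. Every integer $a\in[J\Delta,3J\Delta]$ has a partial fraction expansion
$$\frac a\Delta=a_0+\sum_{J<p\le2J}\frac{a_p}{p},\qquad a_0,a_p\in\mathbb Z,\quad 0\le a_p<p .$$
The sum over primes is less than $J$, so $a_0>0$.

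Write $a_0$ as $a_0J$ copies of $1/J$. Then $a/\Delta$ is a sum of unit fractions with denominators in $[J,2J]$. There are at most $6J^2$ of them, since each is at least $1/(2J)$ and the total is at most $3J$. Thus the new automaton realizes $a/(\gamma\Delta)$.

Put $t=\lceil J\Delta/J'\rceil$. For $J'\le j\le2J'$ we have
$$J\Delta\le tj\le2J\Delta+2J'\le3J\Delta .$$
So the new automaton has range $J'$, with constant $t/(\gamma\Delta)$. ■

### 4.2 Lower Bound for PFA with Fair Coins

A model with few paths can produce only a limited set of exponential rates. Arithmetic restrictions of this kind are known for weighted automata of low ambiguity (Bell and Smertnig, 2021; Puch and Smertnig, 2024). Appendix B proves the elementary version that we need.

**Lemma 5.** *Let $\mathcal B$ be a subexponentially ambiguous PFA that tracks $D$. Suppose that $D(u^tx)=\lambda^tD(x)>0$ for all $t\ge0$, where $u$ is nonempty. Then $\log\lambda$ is a rational linear combination of the logarithms of the positive transition probabilities of $\mathcal B$.*

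*Proof.* (**Theorem 3**) We build a ratio automaton of very large range, turn it into a PFA, and apply Lemma 5.

*The ratio automaton.* We start with an automaton that reads an $\ell$-bit integer. It has states $z_0,\dots,z_\ell$ and $y_0,\dots,y_\ell$, with initial state $z_0$. On either bit there is one edge $z_i\to z_{i+1}$ and there are two edges $y_i\to y_{i+1}$. On the bit 1 there is also an edge $z_i\to y_{i+1}$.

With $\mathsf{num}=y_\ell$ and $\mathsf{den}=z_\ell$, this automaton realizes every integer in $[0,2^\ell)$. It is ray-finite because it is acyclic. So range $J$ is available with $O(\log J)$ states and two letters.

For large $m$, begin with range $\lceil\log m\rceil$ and apply Lemma 4 three times:

| Range | States | Letters |
|---|---|---|
| $\lceil\log m\rceil$ | $O(\log\log m)$ | 2 |
| $m$ | $O((\log\log m)^2)$ | 6 |
| $2^m$ | $O(\log m\,(\log\log m)^2)$ | 10 |
| $J=2^{2^m}$ | $O(m\log m\,(\log\log m)^2)$ | 14 |

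Add two letters $\sharp$ and $\flat$. The only $\sharp$-edge goes from $\mathsf{num}$ to the initial state, and the only $\flat$-edge goes from $\mathsf{den}$ to the initial state. Either letter resets the vector of path counts to a multiple of the initial vector, so the automaton remains ray-finite.

*The PFA.* Give each of the 16 letters a four-bit name, and encode it by its name followed by $00$. Make each state $q$ the root of a complete binary tree of depth four that reads a name. For each edge $e$ from $q$ to $q'$ with label $a$, add a new state $[e]$. Add a $0$-transition from the leaf for $a$ to $[e]$, and a $0$-transition from $[e]$ to $q'$.

Every state now has at most two outgoing transitions in total. Give each transition probability $\frac12$, assign the remaining probability to stopping, and start in the initial state. The number of states has grown by a factor of at most 63.

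A continuing path visits some state $[e]$ every six steps and stops there with probability $\frac12$. Hence this PFA induces a distribution $D^*$.

Every prefix of $D^*$ consists of complete codewords followed by fewer than six bits. After complete codewords, the forward vector is proportional to the vector of path counts. The remaining bits apply one of finitely many linear maps. So the forward vectors lie on finitely many rays, and property 1 follows from Sections 2.1 and 2.2.

*The lower bound.* Let $\mathcal B$ be as in property 2, with $N$ states. Let $\Lambda$ be the span over $\mathbb Q$ of the logarithms of its positive transition probabilities. Then $\dim\Lambda\le2N^2$.

Fix an integer $j\in[J,2J]$ and a string $s$ realizing $\gamma j$. Let $u$ and $u'$ be the encodings of $s\sharp$ and $s\flat$, which have the same length $\ell$. All paths for either string end in the initial state. So for any $x$ with $D^*(x)>0$,
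$$D^*(u^tx)=\bigl(2^{-\ell}v_{\mathsf{num}}(s)\bigr)^tD^*(x),\qquad D^*(u'^{\,t}x)=\bigl(2^{-\ell}v_{\mathsf{den}}(s)\bigr)^tD^*(x).$$
Applying Lemma 5 to both and subtracting gives $\log(\gamma j)\in\Lambda$.

In particular, $\log(p/J)\in\Lambda$ for every prime $p\in(J,2J]$. These numbers are linearly independent over $\mathbb Q$, by unique factorization. The prime number theorem gives $2N^2\ge J/(2\ln J)$ for large $m$, and hence
$$N\ge J^{1/4}=2^{2^{m-2}}.$$
Take $m=\lfloor c'n/(\log n\,(\log\log n)^2)\rfloor$, with $c'>0$ small enough that the PFA has at most $n$ states. This proves property 2. ■

## 5 Discussion and Conclusion

Let $N(n)$ be the largest finite number of suffix distributions of a binary PFA with at most $n$ states. Theorems 1 and 3 give
$$\Omega\!\left(\frac{n}{\log n\,(\log\log n)^2}\right)\ \le\ \log\log N(n)\ \le\ O(n\log n).$$
We do not know whether the true order is $n$.

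The proof of Lemma 5 does not use the normalization of the weights of $\mathcal B$. After taking absolute values, the lower bound therefore also covers deterministic and unambiguous automata with arbitrary real weights. So, although the existence of such an equivalent over $\mathbb Q$ can be decided in polynomial space, writing one down can take doubly exponential time.

Nonnegativity is essential to Theorem 1. The unary function $j\mapsto\cos(\pi j/k)$ has a two-state automaton with signed real weights, while its smallest deterministic automaton has $k$ states.

Our lower bound says nothing about a fixed $L_1$ error. Under $D^*$, strings longer than $6t$ have total probability at most $2^{-t}$. A truncated prefix tree, as in Lemma 1 of Guttman et al., therefore achieves error $\varepsilon$ with $\varepsilon^{-O(1)}$ states. The doubly exponential cost comes from getting the relative probabilities of rare strings right. Feng and Meng (2026) study the cost of multiplicative accuracy over a finite horizon for positive hidden Markov models.

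## A Proof of Lemma 1

We use Levitzki's theorem (see Radjavi and Rosenthal, 2000): a semigroup of nilpotent linear maps on a space of dimension $r$ is simultaneously strictly triangularizable. In particular, every product of $r$ of its elements is zero.

Put $E_j=\operatorname{span}Z_j$, and choose $e_j$ with face $Z_j$, so that $e_0=0$. A respecting map preserves each $E_j$ and hence acts on $\bar E_j=E_j/E_{j-1}$ for $1\le j\le h$. Let $\bar Z_j$ be the image of $Z_j$ in $\bar E_j$. It is a cone, and every point with face $Z_j$ projects to a nonzero interior point of it.

*Step 1: a product of $d^2$ contracting maps has rank one on each $\bar E_j$.*

Let $B$ be contracting. By $(*)$, some positive multiple $\Pi$ of a power of $B$ is idempotent. Since that power is contracting, $\Pi$ fixes no intermediate point.

Suppose that $\Pi$ has rank at least two on $\bar E_j$. Choose $y\in E_j\Pi$ whose class is linearly independent of the class of $e_j\Pi$. The cone $\bar Z_j$ is closed and contains no line. So for some real $t$, the class of $z_0=e_j\Pi+ty$ is a nonzero boundary point of $\bar Z_j$.

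Write $z_0=f+g$ with $f\in Z_j$ and $g\in E_{j-1}$. For large $\kappa$, the point $g+\kappa e_{j-1}\Pi$ has face $Z_{j-1}$. Thus
$$z=z_0+\kappa e_{j-1}\Pi$$
lies in $Z_j$, and its face contains $Z_{j-1}$. Its class is neither zero nor interior, so $z$ is intermediate. But $z\Pi=z$, a contradiction.

Hence the map induced by $B$ on the exterior square $\bigwedge^2\bar E_j$ is nilpotent. Contracting maps form a semigroup, and this exterior square has dimension at most $d^2$. By Levitzki's theorem, every product of $d^2$ contracting maps has rank at most one on $\bar E_j$. The rank is not zero, because the product respects the flag.

*Step 2: the image of $A$ is $W=\operatorname{span}\{e_1A,\dots,e_hA\}$.*

Write $A=B_1\cdots B_d$, with each $B_t$ as in Step 1, and put $P_t=B_1\cdots B_t$. The image of $B_{t+1}$ on $\bar E_j$ is a line containing the nonzero class of $e_jP_{t+1}$. Therefore
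$$E_jB_{t+1}\subseteq\mathbb R\,e_jP_{t+1}+E_{j-1}.$$
Induction on $t$ gives
$$EP_t\subseteq\operatorname{span}\{e_1P_t,\dots,e_hP_t\}+E_{h-t}\qquad(0\le t\le h).$$
Take $t=h$ and apply the remaining factors of $A$.

*Step 3: $YA$ acts on $W$ as a positive scalar.*

The vector $w_j=e_jA$ has face $Z_j$, so it lies in $E_j\setminus E_{j-1}$. Thus $w_1,\dots,w_h$ is a basis of $W$, and $W\cap E_j=\operatorname{span}\{w_1,\dots,w_j\}$.

The map $YA$ preserves $W$ and every $E_j$, so it is triangular in this basis. Its diagonal entries are positive, since $w_j$ and $w_jYA$ both project to nonzero points of $\bar Z_j$, which contains no line.

In particular, $YA$ is invertible on $W$. By $(*)$, some power of it is a positive scalar on $W$, so it is diagonalizable there. Its eigenvalues are positive and have a common power, so they are equal. Thus $YA$ is a positive scalar on the image of $A$, which says that $AYA\sim A$. ■

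## B Proof of Lemma 5

Let $b_t$ be the probability of a most likely path for $u^tx$ in $\mathcal B$. Subexponential ambiguity and tracking together give $b_t>0$ and $b_t^{1/t}\to\lambda$.

Form a weighted digraph as follows. Its vertices are the states that some valid path for some $u^tx$ occupies after reading $u^i$, for some $0\le i\le t$. The weight of $q\to q'$ is the largest product of transition probabilities along a path labelled $u$ from $q$ to $q'$. Edges of weight zero are omitted.

This graph has arbitrarily long walks, so it has a cycle. Let $\rho$ be the largest geometric mean of the weights on a simple cycle.

A walk of length $t$ decomposes into simple cycles and a path of bounded length, so $b_t=O(\rho^t)$. Conversely, a vertex of an optimal cycle lies on a valid path, and the cycle can be inserted there any number of times. So $b_t=\Omega(\rho^t)$ along an arithmetic progression of values of $t$.

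It follows that $\lambda=\rho$. A positive integer power of $\rho$ is a product of transition probabilities of $\mathcal B$, which proves the lemma. ■
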